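# SDP Rank Reduction at Every Local Minimum

Claude

*Autonomous unpublished manuscript*

So, Ye and Zhang showed that a feasible system of $m$ linear equations with positive semidefinite data and unknown has a rank-$d$ approximate solution with controlled relative error. They obtain it by solving the system and then rounding at random. We ask whether local search over $n\times d$ factors can do as well without solving the system. For positive right-hand sides and every $d\ge1$, we construct a convex loss, depending only on $m$ and $d$, such that every second-order critical point of the total loss meets their bounds. No genericity is assumed. We also show that this is optimal in order, for $d\le m^{3/5}$, among objectives that apply one convex $C^2$ loss to each normalized equation. The best worst-case distortion of a local minimum is $\Theta(m^{2/d}\ln m/d)$ for $d\le\ln m$, and $1+\Theta(\sqrt{\ln m/d})$ in the rest of this range. The lower bound holds even for systems with an exact rank-one solution. We give applications to metric embedding and quadratic optimization.

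*Key words:* Semidefinite Programming; Low-rank Matrices; Burer–Monteiro Factorization; Local Search; Stein's Method

*MSC Subject Classification:* Primary: 90C22, 90C26; Secondary: 68W25, 60E15

---

## 1. Introduction

Let $A_1,\dots,A_m\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (psd) matrices, let $b_1,\dots,b_m>0$, and write $P\bullet Q=\operatorname{Tr}(P^TQ)$. We study the system

$$A_i\bullet X=b_i\quad\text{for }i=1,\dots,m;\qquad X\succeq0\tag{1}$$

and look for a matrix $X_0\succeq0$ of rank at most $d$ with

$$\beta b_i\le A_i\bullet X_0\le\alpha b_i\quad\text{for }i=1,\dots,m.\tag{2}$$

(An equation with $b_i=0$ only restricts the range of $X$ and can be eliminated.) If (1) is feasible, then $\alpha=\beta=1$ is possible once $d\ge\sqrt{2m}$ (Barvinok [1], Pataki [19]). So, Ye and Zhang [20] gave values of $\alpha$ and $\beta$ for every $d\ge1$. Their matrix is $X_0=YY^T$, where the $d$ columns of $Y$ are independent Gaussian vectors with covariance $X/d$ and $X$ solves (1).

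Their method must therefore solve the full semidefinite program (SDP) first. A common alternative, due to Burer and Monteiro [5], is to minimize a function of $Y\in\mathbb R^{n\times d}$ directly, at the risk of stopping at a poor local minimum. Can that function be chosen, without knowledge of $X$, so that *all* its local minima are as good as Gaussian rounding? Can it be chosen so that they are all better?

Call $\phi\in C^2[0,\infty)$ a *loss* if it is convex and $\phi'$ takes both positive and negative values. Put

$$q_i(Y)=\frac{A_i\bullet YY^T}{b_i},\qquad F_\phi(Y)=\sum_{i=1}^m\phi(q_i(Y)).\tag{3}$$

The *distortion* of $Y$ is $\max_iq_i(Y)/\min_iq_i(Y)$, taken to be infinite if the denominator vanishes. A point is *second-order critical* if the gradient vanishes there and the Hessian is psd. Every local minimizer is such a point, and $F_\phi$ always attains its minimum. Our results are stated in terms of

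$$p(t)=\left(te^{1-t}\right)^{d/2}.\tag{4}$$

**Theorem 1.1** *Let $m,d\ge1$, and let $0<\beta<1<\alpha$ satisfy*

$$m\,\big(p(\alpha)+p(\beta)\big)\le1.$$

*There is a loss $\phi$, depending only on $d,\alpha,\beta$, with the following property. For every feasible system (1) and every second-order critical point $Y\in\mathbb R^{n\times d}$ of $F_\phi$, the matrix $X_0=YY^T$ satisfies (2).*

**Theorem 1.2** *Let $m,d\ge1$, and let $0<\beta<1<\alpha$ satisfy*

$$m\,p(\beta)\ge30d^{3/2},\qquad m\,p(\alpha)\ge30d^{3/2}\alpha.$$

*For every loss $\phi$ there is a system (1) for which $F_\phi$ has a local minimizer of distortion at least $\alpha/\beta$. This system has $n=d+1$, rank-one matrices $A_i$, and an exact solution of rank one.*

For a given loss, consider the supremum of the distortion over all feasible systems of $m$ equations and all local minimizers of $F_\phi$. Let $\Delta(m,d)$ be the infimum of this quantity over all losses.

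**Corollary 1.1** *For large $m$, with absolute implied constants,*

$$\Delta(m,d)=\begin{cases}\Theta\left(m^{2/d}\,\dfrac{\ln m}{d}\right)&\text{for }1\le d\le\ln m,\\[2ex]1+\Theta\left(\sqrt{\dfrac{\ln m}{d}}\right)&\text{for }\ln m\le d\le m^{3/5}.\end{cases}$$

*If $d/\ln m\to\infty$ and $d=m^{o(1)}$, then $\Delta(m,d)=1+(4+o(1))\sqrt{\ln m/d}$.*

**Remarks.**

(i) With $\ell=\ln(2m)/d$, Theorem 1.1 applies to

$$\alpha=1+2\sqrt\ell+2\ell,\qquad\beta=\max\left\{e^{-1-2\ell},\,1-2\sqrt\ell\right\}.\tag{5}$$

This $\beta$ is the one in [20]. The upper bound there is $1+\max\{T,\sqrt T\}$ for a quantity $T\ge12\ell$, which exceeds this $\alpha$.

(ii) The choice of loss matters. For least squares, a local minimizer can have $q_i(Y)=0$ already when $m=2d+1$ (Section 3).

(iii) General results on the Burer–Monteiro approach require $d$ to be at least about $\sqrt{2m}$, together with a generic or perturbed cost (Boumal et al. [3], Bhojanapalli et al. [2]; see also Waldspurger and Waters [22]). At smaller ranks, Mei et al. [17] bound the objective gap for Max-Cut and synchronization problems, and [23] treats further classes of SDPs. Closest to our setting is the work of McRae [15, 16] on psd measurements, which gives mean-square error bounds at second-order critical points of the quadratic and amplitude losses. To our knowledge, it has not been asked when such points control the relative error of *every* equation.

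(iv) Proposition 2.1 below is essentially the second-order inequality used in [15, 16]. Our contribution is to combine it with a loss that solves the Stein equation of the chi-square law (Luk [12]), and to prove the converse. The general idea of searching on a function other than the quality measure is known as non-oblivious local search (Khanna et al. [11], Filmus and Ward [7]).

## 2. Proof of the Main Result

After dividing $A_i$ by $b_i$, we may assume that $b_i=1$. We set $k=d/2$, although the definitions below make sense for any real $k>0$.

Let $Z$ have the gamma density $\rho(t)=k^kt^{k-1}e^{-kt}/\Gamma(k)$, and let $G$ be its distribution function. Thus $Z$ is distributed as $\chi_d^2/d$. The function $w(t)=t\rho(t)/k$ satisfies

$$w'(t)=(1-t)\rho(t),\qquad w(t)=w(1)p(t).\tag{6}$$

Call $h\in C^1[0,\infty)$ a *penalty* if it is convex and $\mathbb E|h(Z)|<\infty$, and write $\bar h=\mathbb E\,h(Z)$. Define $\phi_h$ by $\phi_h(0)=0$ and

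$$\phi_h'(q)=\frac1{w(q)}\int_0^q(\bar h-h(t))\rho(t)\,dt=\frac1{w(q)}\int_q^\infty(h(t)-\bar h)\rho(t)\,dt.\tag{7}$$

We shall deduce Theorem 1.1 from a statement that also allows inequalities and a linear objective.

**Theorem 1.1′** *Let $A_1,\dots,A_m$ be psd, let $C$ be symmetric, and let $h_1,\dots,h_m$ be penalties. Put $\phi_i=\phi_{h_i}$, $q_i=A_i\bullet YY^T$, and*

$$F(Y)=C\bullet YY^T+\sum_{i=1}^m\phi_i(q_i).\tag{8}$$

*Let $X\succeq0$, and suppose that for each $i$ one of the following holds:*

- *(E) $A_i\bullet X=1$;*
- *(U) $A_i\bullet X\le1$, and $h_i$ is nondecreasing;*
- *(L) $A_i\bullet X\ge1$, $h_i$ is nonincreasing, and $k\ge1$.*

*Then every second-order critical point $Y\in\mathbb R^{n\times d}$ of $F$ satisfies*

$$C\bullet YY^T+\sum_{i=1}^mh_i(q_i)\le C\bullet X+\sum_{i=1}^m\bar h_i.\tag{9}$$

When all the $A_i$ have rank one and (E) holds, the right side of (9) is exactly the expectation of the left side under Gaussian rounding of $X$. The function $F$, however, does not involve $X$.

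The proof rests on two propositions.

**Proposition 2.1** *Let $\phi_1,\dots,\phi_m\in C^2[0,\infty)$ be convex, and let $Y$ be a second-order critical point of (8). Put $y_i=\phi_i'(q_i)+q_i\phi_i''(q_i)/k$. Then*

$$C\bullet YY^T+\sum_iq_i\phi_i'(q_i)=0,\qquad C+\sum_iy_iA_i\succeq0.\tag{10}$$

*Proof.* The first expression equals $\frac12\nabla F(Y)\bullet Y$. For the second claim, let $S=C+\sum_i\phi_i'(q_i)A_i$. Since

$$q_i(Y+sV)=q_i+2s\,(A_iY)\bullet V+s^2A_i\bullet VV^T,$$

we have

$$\tfrac12\nabla^2F(Y)[V,V]=S\bullet VV^T+2\sum_i\phi_i''(q_i)\big((A_iY)\bullet V\big)^2.$$

Fix $v\in\mathbb R^n$, and average over $V=ve_j^T$ for $j=1,\dots,d$. This gives

$$\frac1{2d}\sum_{j=1}^d\nabla^2F(Y)[ve_j^T,ve_j^T]=v^TSv+\frac2d\sum_i\phi_i''(q_i)\,\|Y^TA_iv\|_2^2.\tag{11}$$

The left side is nonnegative. As $A_i\succeq0$, the Cauchy–Schwarz inequality gives $\|Y^TA_iv\|_2^2\le q_i\,v^TA_iv$. Since $\phi_i''\ge0$, we conclude that $v^T(C+\sum_iy_iA_i)v\ge0$. □

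**Proposition 2.2** *Let $k>0$, let $h$ be a penalty, and put $\phi=\phi_h$. Then $\phi$ is convex and belongs to $C^2[0,\infty)$. The function $\eta(q)=\phi'(q)+q\phi''(q)/k$ satisfies*

$$\eta(q)=q\phi'(q)+\bar h-h(q).\tag{12}$$

*If $h$ is nondecreasing, then $\eta\ge0$. If $h$ is nonincreasing and $k\ge1$, then $\eta\le0$.*

*Proof.* The substitution $t=qu$ in (7) gives

$$\phi'(q)=k\int_0^1u^{k-1}e^{kq(1-u)}\big(\bar h-h(qu)\big)\,du.$$

Hence $\phi'\in C^1[0,\infty)$ and $\phi'(0)=\bar h-h(0)$. Differentiating $w\phi'$ and using (6) gives (12).

To prove convexity, let

$$K(q,t)=\operatorname{Cov}\left(\mathbf 1_{\{Z>q\}},\mathbf 1_{\{Z>t\}}\right)=G(\min\{q,t\})\,\big(1-G(\max\{q,t\})\big).$$

We have $h(Z)=h(0)+\int_0^\infty h'(t)\mathbf 1_{\{Z>t\}}\,dt$, and $h'$ is bounded below. Fubini's theorem therefore yields

$$w(q)\phi'(q)=\operatorname{Cov}\left(\mathbf 1_{\{Z>q\}},h(Z)\right)=\int_0^\infty K(q,t)h'(t)\,dt.$$

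The case $h(t)=t$ shows that $\int_0^\infty K(q,t)\,dt=w(q)$. So $\phi'(q)$ is the mean of $h'$ under the probability density $K(q,\cdot)/w(q)$.

Let $0<q<q'$. The ratio $K(q',t)/K(q,t)$ is continuous in $t>0$. It is constant for $t\le q$ and for $t\ge q'$, and it is proportional to $G(t)/(1-G(t))$ in between. Thus it is nondecreasing, as is $h'$. Two nondecreasing functions of a random variable have nonnegative covariance, so $\phi'(q')\ge\phi'(q)$.

If $h$ is nondecreasing, the same representation gives $\phi'\ge0$, and hence $\eta\ge0$. Now let $h$ be nonincreasing and $k\ge1$. Then $\phi'\le0$, and $g=\bar h-h$ is nondecreasing with $g(0)\le0$. If $g(q)\le0$, then $\eta(q)\le0$ by (12). If $g(q)>0$, then $q>0$, and the second formula in (7) gives

$$q\phi'(q)=-k\int_q^\infty g(t)\left(\frac tq\right)^{k-1}e^{-k(t-q)}\,dt\le-g(q).$$

Again $\eta(q)\le0$ by (12). □

*Proof of Theorem 1.1′.* By Proposition 2.2 the $\phi_i$ are convex, so Proposition 2.1 applies. In each of the cases (E), (U) and (L), Proposition 2.2 gives $y_i(A_i\bullet X)\le y_i$. The second part of (10) then implies $0\le C\bullet X+\sum_iy_i$. By (12) and the first part of (10),

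$$\sum_iy_i=-C\bullet YY^T+\sum_i\big(\bar h_i-h_i(q_i)\big).\tag{13}$$

Together these give (9). □

*Proof of Theorem 1.1.* For $\tau>0$, let

$$h_\tau(q)=\exp\left[k\left(1-\frac1\tau\right)(q-\tau)\right].\tag{14}$$

Since $\mathbb E\,e^{sZ}=(1-s/k)^{-k}$ for $s<k$, this is a penalty with mean $p(\tau)$. Take $h=h_\alpha+h_\beta$ and $\phi=\phi_h$. Then $m\bar h\le1$, while $h$ is positive everywhere and exceeds $1$ outside $(\beta,\alpha)$. In particular $\phi'(0)=\bar h-h(0)<0$, and $\phi'(\alpha)>0$ by (7). So $\phi$ is a loss.

Theorem 1.1′ with $C=0$ gives $\sum_ih(q_i)\le1$. Hence every $q_i$ lies in $(\beta,\alpha)$. □

**Remarks.** (i) To verify (5), write $p(t)=e^{-kI(t)}$ with $I(t)=t-1-\ln t$. For $s>0$ we have $I(1+s+s^2/2)\ge s^2/2$ and $I(e^{-1-s^2/2})\ge s^2/2$. For $0<s<1$ we also have $I(1-s)\ge s^2/2$. Taking $s=2\sqrt\ell$ shows that $p(\alpha)$ and $p(\beta)$ are at most $e^{-d\ell}$.

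(ii) Feasibility need not be known in advance. If a second-order critical point violates (2), then (10) and (13) give $\sum_iy_iA_i\succeq0$ and $\sum_iy_i<0$. This is an explicit certificate that (1) is infeasible.

## 3. Sharpness of the Main Result

Fix a loss $\phi$, and let $\eta(t)=\phi'(t)+t\phi''(t)/k$. For a feasible system, Proposition 2.1 gives two conditions on the values at a second-order critical point: $\sum_iq_i\phi'(q_i)=0$ and $\sum_i\eta(q_i)\ge0$. Up to repetition of values and strictness of the inequality, there are no others.

**Proposition 3.1** *Let $t_1,\dots,t_N>0$ satisfy*

$$\sum_{l=1}^Nt_l\phi'(t_l)=0,\qquad\sum_{l=1}^N\eta(t_l)>0.\tag{15}$$

*Consider the $2dN$ equations $aa^T\bullet X=1$, where $a=(\pm\sqrt{t_l}\,e_j,1)\in\mathbb R^{d+1}$ for $1\le l\le N$ and $1\le j\le d$. They have the solution $e_{d+1}e_{d+1}^T$. The matrix $Y_0=[\,I_d\;\;0\,]^T$ is a local minimizer of $F_\phi$, and its values $q_i(Y_0)$ are $t_1,\dots,t_N$, each repeated $2d$ times.*

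*Proof.* Only local minimality needs proof. Write $Y^T=[\,W\;\;v\,]$ with $W\in\mathbb R^{d\times d}$ and $v\in\mathbb R^d$. Then

$$F_\phi(W,v)=\sum_{l,j,\pm}\phi\left(\|\pm\sqrt{t_l}\,We_j+v\|_2^2\right).$$

By convexity and (15), for every $W$,

$$F_\phi(W,0)-F_\phi(I,0)\ge2\sum_j\left(\|We_j\|_2^2-1\right)\sum_lt_l\phi'(t_l)=0.$$

The function is even in $v$, so its gradient in $v$ vanishes at every point $(W,0)$. Its Hessian in $v$ at $(I,0)$ is

$$\sum_{l,j,\pm}\left(2\phi'(t_l)I+4t_l\phi''(t_l)e_je_j^T\right)=4d\sum_l\eta(t_l)\,I\succ0.$$

This Hessian remains positive definite in a ball around $(I,0)$. In that ball, $F_\phi(W,v)\ge F_\phi(W,0)\ge F_\phi(I,0)$. □

**Remark.** Take $\phi(t)=(t-1)^2$ and the $2d+1$ vectors $(\pm e_j,1)$ and $(0,1)$. Then $F_\phi(W,0)\ge1=F_\phi(I,0)$, and the Hessian in $v$ at $(I,0)$ is $12I$. By the same argument $Y_0$ is a local minimizer, and one of its values is $0$. Spurious points of the quadratic penalty at large rank also appear in [2].

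It remains to find a short list that satisfies (15) and contains two values far apart. We take it from the quantiles of a truncated multiple of $Z$. The truncation produces positive boundary terms, and these absorb the discretization error however steep $\phi$ is.

*Proof of Theorem 1.2.* The hypotheses give $m\ge30d$, so $M=\lfloor m/(4d)-3/2\rfloor$ is at least $m/(6d)$. By Stirling's bound,

$$w(1)=\frac{k^ke^{-k}}{\Gamma(k+1)}\ge\frac{e^{-1/(12k)}}{\sqrt{2\pi k}}\ge\frac1{2.1\sqrt d}.$$

Using (6), we obtain

$$Mw(\beta)>2,\qquad Mw(1)\ge Mw(\alpha)>2\alpha.\tag{16}$$

*Step 1: a quadrature rule.* For $u\in(0,1)$, let $z_j(u)=G^{-1}((j-u)/M)$ for $j=1,\dots,M$, and put $S_u(f)=\sum_jf(z_j(u))$. The mean of $S_u(f)$ over $u$ is $M\int f\rho$.

For an interval $J$, we have $|S_u(\mathbf 1_J)-M\int_J\rho|\le1$. If $f_1,f_2$ are bounded, nonnegative and monotone on $J$, then the sets $J\cap\{f_1>r_1\}\cap\{f_2>r_2\}$ are intervals. Integrating over $r_1,r_2\ge0$ gives

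$$\left|S_u(f_1f_2\mathbf 1_J)-M\int_Jf_1f_2\rho\right|\le\sup_Jf_1\cdot\sup_Jf_2.\tag{17}$$

*Step 2: the scale.* Write $\psi=\phi'$ and $\psi^\pm=\max\{\pm\psi,0\}$, and fix $t_*>0$ with $\psi(t_*)=0$. For $\lambda\in[t_*/\alpha,\,t_*/\beta]$, define the nonnegative numbers

$$\sigma_\alpha=\psi(\lambda\alpha),\qquad\sigma_\beta=-\psi(\lambda\beta),\qquad\sigma_1=\psi^-(\lambda).$$

Define a multiplicity $\mu_\lambda(t)$ as follows. It is $0$ outside $[\beta,\alpha]$. It is $2$ if $1\le t\le\alpha$ and $\psi(\lambda t)<0$. It is $1$ otherwise. Let $g_\lambda(t)=\mu_\lambda(t)\,t\,\psi(\lambda t)$, so that

$$g_\lambda(t)=t\psi^+(\lambda t)\mathbf 1_{[\beta,\alpha]}(t)-t\psi^-(\lambda t)\mathbf 1_{[\beta,1)}(t)-2t\psi^-(\lambda t)\mathbf 1_{[1,\alpha]}(t).$$

Applying (17) to the three terms gives, for every $u$,

$$S_u(g_\lambda)\le M\int g_\lambda\rho+\alpha\sigma_\alpha+\sigma_\beta+2\alpha\sigma_1.\tag{18}$$

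The function

$$R(\lambda)=M\int g_\lambda\rho+2\alpha\sigma_\alpha+\sigma_\beta+2\alpha\sigma_1$$

is continuous, and $R(t_*/\beta)\ge0$. Fix the smallest $\lambda\in[t_*/\alpha,\,t_*/\beta]$ with $R(\lambda)\ge0$. Then $R(\lambda)=0$ or $\lambda=t_*/\alpha$.

Let $\mathcal T_u$ be the list that contains each $\lambda z_j(u)$ with multiplicity $\mu_\lambda(z_j(u))$, together with $\lambda\beta$ and $\lambda\alpha$. We claim that

$$\sum_{t\in\mathcal T_u}t\psi(t)\le0\quad\text{for every }u.\tag{19}$$

If $\lambda=t_*/\alpha$, then all entries are at most $t_*$, and every term is nonpositive. Otherwise (18) bounds the sum by $\lambda(S_u(g_\lambda)+\alpha\sigma_\alpha)\le\lambda R(\lambda)=0$.

*Step 3: the second condition.* By (6),

$$\frac{d}{dt}\big[w(t)\psi(\lambda t)\big]=\rho(t)\big[\eta(\lambda t)-t\psi(\lambda t)\big].$$

Integrate this over $[\beta,\alpha]$, and once more over the set where $\mu_\lambda=2$. That set is either empty, in which case $\sigma_1=0$, or an interval $[1,t')$ with $\psi(\lambda t')=0$. We get

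$$\int\mu_\lambda(t)\eta(\lambda t)\rho(t)\,dt=\int g_\lambda\rho+w(\alpha)\sigma_\alpha+w(\beta)\sigma_\beta+w(1)\sigma_1.$$

Convexity gives $\eta\ge\psi$, so $\eta(\lambda\beta)\ge-\sigma_\beta$ and $\eta(\lambda\alpha)\ge0$. Since $R(\lambda)\ge0$, it follows that

$$\int_0^1\sum_{t\in\mathcal T_u}\eta(t)\,du\ge\big(Mw(\alpha)-2\alpha\big)\sigma_\alpha+\big(Mw(\beta)-2\big)\sigma_\beta+\big(Mw(1)-2\alpha\big)\sigma_1.\tag{20}$$

*Step 4: the system.* Suppose first that $\sigma_\alpha+\sigma_\beta>0$. By (16) and (20), some $u$ has $\sum_{t\in\mathcal T_u}\eta(t)>0$. On $[t_*,\infty)$, the function $t\psi(t)$ takes every nonnegative value, and $\eta\ge0$. By (19), we can therefore append one entry to $\mathcal T_u$ so that (15) holds. The list now has at most $2M+3$ entries, and Proposition 3.1 applies.

If instead $\sigma_\alpha=\sigma_\beta=0$, then $\lambda\alpha$ and $\lambda\beta$ both minimize $\phi$. We use the equations of Proposition 3.1 for these two values alone. Then $Y_0$ is a global minimizer.

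In both cases there are at most $2d(2M+3)\le m$ equations, and $Y_0$ has distortion at least $\alpha/\beta$. To reach exactly $m$ equations, add copies of the one given by $a=(\sqrt{t_*}\,e_1,1)$. Each added term of $F_\phi$ is minimal at $Y_0$, so $Y_0$ remains a local minimizer. □

*Proof of Corollary 1.1.* The upper bounds follow from (5). For the lower bounds we apply Theorem 1.2. Each of the following choices meets its hypotheses when $m$ is large.

For $d\le\ln m$, take $\beta=(30d^{3/2}/m)^{2/d}\le900\,m^{-2/d}$ and $\alpha=1+\ln m/d$. Here $p(\beta)\ge\beta^{d/2}$ and $p(\alpha)\ge m^{-1/2}$.

For $\ln m\le d\le m^{3/5}$, take $\alpha=1+\frac12\sqrt{\ln m/d}$ and $\beta$ sufficiently close to $1$. Here $p(\alpha)\ge e^{-d(\alpha-1)^2/4}=m^{-1/16}$ and $d^{3/2}\le m^{9/10}$.

For the last assertion, fix $\theta\in(0,1)$ and take $\alpha,\beta=1\pm2\theta\sqrt{\ln m/d}$. Then $p(\alpha)$ and $p(\beta)$ are $m^{-\theta^2+o(1)}$, and $\alpha/\beta=1+(4\theta+o(1))\sqrt{\ln m/d}$. Now let $\theta\to1$. □

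## 4. Some Applications of the Main Result

We revisit the two applications in [20]. The orders of magnitude below are known as existence statements. The new point is that they hold at every second-order critical point of an explicit function.

**(i) (Metric Embedding)** Consider a graph with $m$ edges and lengths $\delta_{uv}>0$ that can be realized in some Euclidean space. Take $A_{uv}=(e_u-e_v)(e_u-e_v)^T$ and $b_{uv}=\delta_{uv}^2$, and let $\alpha,\beta$ be as in (5). The rows of $Y$ are points $x_u\in\mathbb R^d$, and (3) becomes the stress function

$$\sum_{uv}\phi\left(\|x_u-x_v\|_2^2/\delta_{uv}^2\right).$$

By Theorem 1.1, each second-order critical point satisfies

$$\sqrt\beta\,\delta_{uv}\le\|x_u-x_v\|_2\le\sqrt\alpha\,\delta_{uv}$$

on every edge. For the complete graph on $N$ vertices and $d\le\ln N$, this is the distortion $O(N^{2/d}\sqrt{\ln N/d})$ of Matoušek [14]. For a suitable $d=O(\epsilon^{-2}\ln N)$, it is the distortion $1+\epsilon$ of Johnson and Lindenstrauss [10]; see Jain [9] for the sharp existence bound when $\epsilon$ is very small. Criscitiello [6] obtains exact recovery from the squared stress when the search dimension is about twice the true one. Our conclusion is approximate, but it holds for every graph and every true dimension.

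The lengths need not be Euclidean. Suppose that some Euclidean realization has edge lengths in $[\delta_{uv},c\,\delta_{uv}]$, where $c$ is given. For $d\ge2$, use two constraints per edge in Theorem 1.1′: one of type (L) with penalty $h_\beta$, and one of type (U) with penalty $h_\alpha$. Every second-order critical point then has edge lengths in $[\sqrt\beta\,\delta_{uv},\,c\sqrt\alpha\,\delta_{uv}]$. By Bourgain's theorem [4], one may take $c=O(\ln N)$ for every $N$-point metric.

For linear maps, take $A_i=v_iv_i^T$ and $b_i=\|v_i\|_2^2$ with $v_i\ne0$. Every second-order critical point $Y$ then satisfies $\beta\|v_i\|_2^2\le\|Y^Tv_i\|_2^2\le\alpha\|v_i\|_2^2$ for all $i$. Tsikouras et al. [21] observed that the maximum distortion has bad stationary points as a function of the matrix. They avoided these by optimizing over the mean and variance of a Gaussian sampler. Theorem 1.1 shows that it is enough to change the loss.

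**(ii) (Quadratic Optimization)** Consider the relaxations

$$\max\{A\bullet X:\ A_i\bullet X\le1\text{ for all }i,\ X\succeq0\},\tag{21}$$

$$\min\{A\bullet X:\ A_i\bullet X\ge1\text{ for all }i,\ X\succeq0\},\tag{22}$$

where $m\ge2$. The matrix $A$ may be indefinite in (21), and it is psd in (22). Let $\nu>0$ be a target that some feasible $X$ meets, so that $A\bullet X\ge\nu$ in (21) and $A\bullet X\le\nu$ in (22).

Choose $\tau$ with $mp(\tau)\le1$. For (21), take $\tau>1$. For (22), take $\tau<1$ and assume $d\ge2$. Put $s=k(1-1/\tau)$, and apply Theorem 1.1′ with $h_i=h_\tau$ and $C=-(s\tau/\nu)A$. In both cases $C\bullet X\le-s\tau$. Hence every second-order critical point satisfies, for each $i$,

$$1+s(q_i-\tau)\le h_\tau(q_i)\le1-s\tau+\frac{s\tau}\nu\,A\bullet YY^T.$$

The first inequality is strict if $q_i=0$.

For (21), it follows that $A\bullet YY^T>0$ and $q_i\le(\tau/\nu)A\bullet YY^T$ for all $i$. So a multiple of $YY^T$ is feasible and has value $\nu/\tau$. For $d=1$ we may take $\tau=1+2\sqrt{\ln m}+2\ln m$. Thus local search over a single vector attains the logarithmic ratio of Nemirovski et al. [18].

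For (22), it follows that $q_i>0$ and $q_i\ge(\tau/\nu)A\bullet YY^T$ for all $i$. Take $\tau=1/(em^{2/d})$. Then $YY^T/\min_iq_i$ is feasible and has value at most $em^{2/d}\nu$.

By (6) and (7), $\phi_h'(q)$ tends to $\lim_{t\to\infty}h(t)/t$ as $q\to\infty$. So minimizers exist if $\sum_iA_i\succ0$ in (21), or if $A\succ0$ in (22). The target can be located by bisection, since a second-order critical point that violates the conclusion proves that $\nu$ cannot be met.

## 5. A Refinement of the Main Result

Section 4 of [20] improves the rounding bounds when the data have large rank and small condition number. A similar improvement holds for local search. The same argument also shows that approximate criticality suffices.

**Theorem 5.1** *Let $X\succeq0$, and let $r_1,\dots,r_m\ge1$ be real numbers with*

$$\lambda_{\max}\left(X^{1/2}A_iX^{1/2}\right)\le\frac{A_i\bullet X}{r_i}.$$

*Adopt the setting of Theorem 1.1′, using $k_i=r_id/2$ in place of $k$ for the $i$-th constraint, both in the definitions and in (L). Let $B\succeq0$, and suppose that $Y$ satisfies*

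$$\tfrac12\nabla F(Y)\bullet Y\le\epsilon,\qquad\tfrac12\nabla^2F(Y)[V,V]\ge-B\bullet VV^T\quad\text{for all }V.\tag{23}$$

*Then (9) holds with $\epsilon+B\bullet X$ added to its right side.*

*Proof.* The identity (11) holds at every $Y$, and its left side is now at least $-v^TBv$. Sum it over the columns $v$ of $X^{1/2}$. The matrices $A_i^{1/2}XA_i^{1/2}$ and $X^{1/2}A_iX^{1/2}$ have the same eigenvalues, so

$$\sum_v\|Y^TA_iv\|_2^2=\operatorname{Tr}\left(Y^TA_iXA_iY\right)\le\frac{q_i\,(A_i\bullet X)}{r_i}.$$

Put $y_i=\phi_i'(q_i)+q_i\phi_i''(q_i)/k_i$. Using Proposition 2.2 as before, we obtain

$$0\le(B+C)\bullet X+\sum_iy_i(A_i\bullet X)\le(B+C)\bullet X+\sum_iy_i.$$

By (12) and (23), $\sum_iy_i$ exceeds the right side of (13) by at most $\epsilon$. □

In particular, if some solution of (1) permits $r_i=r$ for all $i$, then Theorem 1.1 holds with $rd$ in place of $d$ in (4) and (5). Only $r$ needs to be known. If each $X^{1/2}A_iX^{1/2}$ has rank at least $r'$, and its nonzero eigenvalues lie within a factor $\kappa$ of each other, we may take $r=\max\{1,r'/\kappa\}$.

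Complex Hermitian problems permit $r=2$, because passing to real coordinates doubles the multiplicity of every eigenvalue. The argument for (22) then applies with $d=1$. Local search over one complex vector thus attains the ratio $em$, which matches the order $O(m)$ of Luo et al. [13].

We finish by bounding the length of the search. We use a standard estimate for the gamma Stein equation, stated in our normalization.

**Fact 5.1** (Luk [12]; see also Gaunt et al. [8]) *Let $h$ be a smooth penalty whose first three derivatives are bounded. Then $\|\phi_h^{(j)}\|_\infty\le\|h^{(j)}\|_\infty/j$ for $j=1,2,3$.*

**Theorem 5.2** *Let (1) be feasible, and let $\alpha,\beta$ be given by (5) with $\ell=\ln(6m)/d$. There is a loss $\phi$, depending only on $m$ and $d$, for which a deterministic descent method on $F_\phi$, started at $Y=0$, reaches a point satisfying (2) in $(m+d)^{O(1)}$ steps. Each step uses the gradient, the Hessian and at most one generalized eigenvector, all computed exactly. The number of steps does not otherwise depend on the data.*

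*Proof.* Restrict to the range of $\sum_iA_i$, so that $\|V\|^2=\sum_iA_i\bullet VV^T$ defines a norm. Let

$$h=\log_2(1+h_\alpha)+\log_2(1+h_\beta),\qquad\phi=\phi_h.$$

Then $h$ is convex and positive, $h>1$ outside $(\beta,\alpha)$, and $m\bar h\le1/(3\ln2)<1/2$. As in the proof of Theorem 1.1, $\phi$ is a loss.

Put $s=k(1-1/\alpha)$. The numbers $\alpha$, $1/\beta$, $s$ and $1/s$ are polynomially bounded in $m+d$. So are the first three derivatives of $h$ and, by Fact 5.1, those of $\phi$.

For $t\ge2\alpha$, the tangent to $\log_2(1+h_\alpha)$ at $\alpha$ gives $h(t)-\bar h\ge s(t-\alpha)/2\ge s(t-1)/4$. By (6) and (7), $\phi'\ge s/4$ on $[2\alpha,\infty)$. Hence $sq/4-\phi(q)$ has a polynomial upper bound, uniformly in $q\ge0$.

Consequently there is $L=(m+d)^{O(1)}$, with $L\ge1$, such that the following hold whenever $F_\phi(Y)\le0$:

- $\|Y\|\le L$ and $F_\phi(Y)\ge-L$;
- for $\|V\|=1$, the function $f(\theta)=F_\phi(Y+\theta V)$ has $|f''|\le L$ and $|f'''|\le L$ on $[0,1]$.

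Suppose that such a point $Y$ violates (2), so that $\sum_ih(q_i)>1$. Apply Theorem 5.1 with $r_i=1$, $C=0$, $\epsilon=1/4$ and $B=\frac1{4m}\sum_iA_i$. One of the two conditions in (23) must fail.

If the first fails, then $V=-Y/\|Y\|$ has $f'(0)\le-1/(2L)$. The step $\theta=1/(2L^2)$ lowers $F_\phi$ by at least $1/(8L^3)$.

If the second fails, then a generalized eigenvector of the Hessian gives a unit direction with $f''(0)\le-1/(2m)$. Choose its sign so that $f'(0)\le0$. The step $\theta=1/(mL)$ lowers $F_\phi$ by at least $1/(12m^3L^2)$.

Since $F_\phi$ starts at $0$ and never falls below $-L$, the method stops within $12m^3L^4$ steps. □

## 6. Conclusion

With a suitable convex loss, every local minimum of the factorized problem meets the bounds of Gaussian rounding. For $d\le m^{3/5}$, no objective of the form (3) improves their order. In particular, the logarithmic factor in the bound of [20] is necessary for this kind of local search at every fixed rank.

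The lower bound does not cover nonconvex losses, losses adapted to the data, or objectives that couple different equations. It would be interesting to know whether any of these can do better. We have also not optimized the polynomial in Theorem 5.2, and we do not claim that the method is faster than existing SDP algorithms.
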